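# The price of forgetting: multiplicative risk bounds at every forgetting rate

Claude

*Autonomous unpublished manuscript*

**Abstract** Known bounds for a learner that discounts old samples by a factor $1-\alpha$ contain an additive term depending on $\alpha$, and they say nothing when forgetting is fast. We ask instead by what *factor* the expected risk can exceed the least risk $\nu$ in the class. We consider binary classification, with exact minimization over an infinite past of i.i.d. samples. For a class of finite VC dimension $h$ and every $\alpha\in(0,1)$, the expected risk is $O(h\nu\ln(e+1/(h\nu)))$. Some classes attain this order once $\nu$ is small enough in terms of $h$ and $\alpha$. For a given VC class, the factor is bounded if and only if the hollow star number is finite. At every $\alpha$, the worst-case factor is $\Theta(d)$ for a threshold unit with $d$ inputs, and infinite for a network with two inputs and two hidden units.

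## 1 Introduction

Exponential forgetting is a standard way to keep a learning system responsive to recent data. Akaho [1] studied its generalization error for a class of VC dimension $h$ and gave estimates of order $\sqrt{h\alpha}$, or $h\alpha$ in a favorable case. The recent bounds of Brock and Nagler [2] allow general weights and dependent data, and are expressed through an effective sample size, which here is of order $1/\alpha$.

These analyses treat the learner as if it had a window of $1/\alpha$ samples. The comparison misses two facts:

(1) An old sample has a tiny weight, but it still decides between functions that agree on all newer samples.

(2) Consequently, on noiseless data the learner has risk zero however fast it forgets. No finite window guarantees this, even for thresholds on a line.

It is therefore natural to ask how strongly forgetting amplifies a small amount of noise. We call the worst-case ratio of the expected risk to the least risk the *price of forgetting*.

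The closest results we know concern $\alpha>1/2$. The learner then scans the samples from the newest backwards, and fits each one that is compatible with those already fitted. If all conflicts are between pairs, this is the random greedy independent set algorithm, for which Veldt [3] proved the ratio 2 on finite graphs. For the class of caches of a fixed size it is the least-recently-used rule, studied under independent requests by Franaszek and Wagner [4]. Our logarithmic lower bounds use a coupon-collector effect of the kind that arises there.

In this paper we treat all VC classes and all forgetting rates. Whether the price is finite turns out not to depend on $\alpha$. It is decided by the hollow star number, which Bousquet, Hanneke, Moran and Zhivotovskiy [5] used, following Kane et al. [6], to study specially designed proper learners on noiseless data.

## 2 Price of forgetting and hollow star number

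Let $F$ be a class of functions $X\to\{0,1\}$ with VC dimension $1\le h<\infty$. A *point* is a pair $z=(x,y)\in X\times\{0,1\}$, and $f$ is *right* on $z$ if $f(x)=y$. Let $E_f$ be the set of points on which $f$ errs. For a distribution $P$ of points, put
$$R(f)=P(E_f),\qquad \nu=\inf_{f\in F}R(f).$$

The samples $z_1,z_2,\dots$ are independent with law $P$, and $z_1$ is the newest. As in [1], the learner outputs a minimizer $\hat f\in F$ of
$$R_{\rm emp}(f)=\alpha\sum_{n\ge1}(1-\alpha)^{n-1}\,\mathbf 1[z_n\in E_f],\qquad 0<\alpha<1 .$$
Thus $\mathbb E R(\hat f)$ is the probability of misclassifying the next sample. Throughout, we assume that a minimizer exists almost surely and that the usual measurability conditions hold. Both are automatic if $P$ has finite support.

**Definition 1** *The price of forgetting $\Gamma_\alpha(F)$ is the supremum of $\mathbb E R(\hat f)/\nu$ over all such distributions with $\nu>0$ and all ways of breaking ties.*

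**Definition 2** ([5]) *A set of points is realizable if some $f\in F$ is right on all of it. A hollow star is a finite unrealizable set whose proper subsets are realizable. The hollow star number $k\in[2,\infty]$ is the supremum of the sizes of hollow stars.*

The letters $c,C,C_0$ denote positive absolute constants. In particular, they do not depend on $\alpha$.

## 3 Main result

**Theorem 1** *For every $\alpha\in(0,1)$ and every $P$,*
$$\mathbb E R(\hat f)\le C\,h\nu\ln\Big(e+\frac1{h\nu}\Big), \tag{1}$$
*where the right side is zero if $\nu=0$. Conversely, suppose $0<h\nu\le e^{-12}$ and $h\nu\ln\frac1{h\nu}\le\alpha$. Then some class of VC dimension $h$ and some distribution with least risk $\nu$ give $\mathbb E R(\hat f)\ge\frac1{24}h\nu\ln\frac1{h\nu}$.*

The next theorem tells which classes need the logarithm.

**Theorem 2** *Let $F$ have finite VC dimension $h$ and hollow star number $k$, and let $\alpha\in(0,1)$. If $k<\infty$, then*
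$$c\ln k\le\Gamma_\alpha(F)\le C\,hk\ln(hk). \tag{2}$$
*If $k=\infty$, there are distributions with $\nu\downarrow0$ and $\mathbb E R(\hat f)\ge c\,\nu\ln(1/\nu)$, so $\Gamma_\alpha(F)=\infty$.*

Both cases occur among the smallest neural networks.

**Theorem 3** *Let $\alpha\in(0,1)$. For the threshold units $x\mapsto\mathbf 1[\langle w,x\rangle+\theta>0]$ on $\mathbb R^d$,*
$$c\,d\le\Gamma_\alpha(F)\le C\,d. \tag{3}$$
*For the layered threshold networks with two real inputs, two hidden units and one output unit, $\Gamma_\alpha(F)=\infty$.*

All the lower bounds use finitely supported distributions and hold however ties are broken.

## 4 Mathematical analysis

Put $\lambda=1-\alpha$, $a_n=\lambda^{n-1}$ and $m=\lfloor1/\alpha\rfloor$. Then
$$\frac1{2\alpha}\le m\le\frac1\alpha,\qquad \lambda^m\le e^{-1/2},\qquad a_m\ge e^{-1}.$$
For a set $A$ of points, write
$$N_t(A)=\sum_{n\le t}\mathbf 1[z_n\in A],\qquad L(A)=\sum_{n\ge1}a_n\mathbf 1[z_n\in A].$$
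Let $L^{(i)}$ be $L$ with its $i$th term deleted, and let $L^{(0)}=L$. We write $f$ for $E_f$ in these expressions.

We use two classical facts. By Sauer's lemma, the number $\Pi(n)$ of patterns of $F$ on $n$ points is at most $\min\{(n+1)^h,(e+en/h)^h\}$. Also, almost surely $N_n(f)/n\to R(f)$ for all $f\in F$ simultaneously [7].

For the upper bounds, fix $f^*\in F$ with $R(f^*)=\nu$ and write $E^*=E_{f^*}$. The optimality of $f^*$ is never used, so an unattained infimum is handled by passing to the limit. If $R(f^*)=0$, then $\hat f$ is almost surely right on every sample and has risk zero. We therefore assume $\nu>0$.

Below, $G$ denotes either $F$ or a *section* $\{f\in F:f(x)=y\}$. Let $\mathcal M(G)$ be the random set of those $f\in G$ that have $R(f)>h\nu$ and minimize $L^{(i)}$ over $G$ for some $i\ge0$.

### 4.1 From additive to multiplicative bounds

**Lemma 1** *Let $K\ge h$. Suppose that for every $G$, integer $t\ge m$ and $u\ge0$, with probability at least $1-e^{-u}$,*
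$$tR(f)\le C_0\,(N_t(f)+K+u)\quad\text{for all }f\in\mathcal M(G). \tag{4}$$
*Then $\mathbb E R(\hat f)\le CK\nu$.*

If the newest sample in $E^*$ has age $i$, then (4) suggests a risk of order $K/i$. Summing over $i$ would lose a logarithm. We avoid this by fixing the *value* of that sample first, after which only one time scale matters.

*Proof.* Let $U_t$ be the least $u\ge0$ for which (4) holds. Then $\Pr[U_t\ge u]\le e^{-u}$ and $\mathbb EU_t^2\le2$. Outputs with risk at most $h\nu$ contribute at most $K\nu$, so we discard them.

If $\nu\ge\alpha$, apply (4) with $G=F$ and $t=m$. Since $N_m(\hat f)\le eL(f^*)$ and $\mathbb EL(f^*)=\nu/\alpha$, the result follows.

Now let $\nu<\alpha$. Write $f_{i,z}$ for the output when $z_i$ is replaced by $z$. Decomposing according to the newest sample in $E^*$ gives
$$\mathbb E[R(\hat f);R(\hat f)>h\nu]=\int_{E^*}\sum_{i\ge1}\mathbb E\big[R(f_{i,z});\ R(f_{i,z})>h\nu,\ z_1,\dots,z_{i-1}\notin E^*\big]\,dP(z).$$
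Fix $z=(x,y)$ and one of the two sections $G$ at $x$. Let $A_i$ be the event in the $i$th term, intersected with $\{f_{i,z}\in G\}$. Since $P(E^*)=\nu$, it suffices to prove
$$\sum_i\mathbb E[R(f_{i,z});A_i]\le CK. \tag{5}$$

Define, on the unmodified sequence,
$$V=\inf_{g\in G}L(g),\qquad W_i=2+\sum_{j\ge1}\lambda^j\mathbf 1[z_{i+j}\in E^*].$$
The last sum has mean and variance at most $\nu/\alpha<1$, so $\mathbb EW_i^2\le16$.

All members of $G$ pay the same amount for $z$. Hence on $A_i$ the function $f=f_{i,z}$ minimizes $L^{(i)}$ over $G$ and belongs to $\mathcal M(G)$. Comparing it with $f^*$ on the modified sequence gives $L^{(i)}(f)\le a_i(W_i-1)$. Therefore
$$L^{(i)}(f)\le V\le L(f)\le a_iW_i\quad\text{on }A_i. \tag{6}$$

Let $\sigma$ be the largest $t\in\{m,2m,4m,\dots\}$ with $V\le a_t$, and let $\sigma=0$ if there is none. If $V=0$, a member of $\mathcal M(G)$ would err on at most one sample and so have risk zero. Thus $\sigma$ is almost surely finite when $\mathcal M(G)\ne\emptyset$. Moreover, every member of $\mathcal M(G)$ has $N_\sigma\le2$.

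*Terms with $i\le4\sigma$.* By (4), their sum is at most $4C_0(2+K+U_\sigma)$, and it vanishes unless $\sigma>0$ and $\mathcal M(G)\ne\emptyset$. Put
$$q_t=\Pr[\sigma=t,\ \mathcal M(G)\ne\emptyset],\qquad \eta=\inf_{g\in G}R(g).$$
By the Cauchy–Schwarz inequality, the expectation of $U_\sigma$ on that event is at most $\sum_t\sqrt{2q_t}$, where $t$ runs over $m,2m,4m,\dots$.

If $\sigma=t$, every $g\in G$ has $L(g)>a_{2t}$. Also
$$\Pr[L(g)>a_{2t}]\le R(g)\sum_n\min\{1,a_n/a_{2t}\}\le4tR(g).$$
On the other hand, the event defining $q_t$ forces $t\eta\le C_0(2+K+U_t)$. Hence
$$q_t\le\min\{4t\eta,\ 1,\ e^{K+2-t\eta/C_0}\}.$$
Only $O(\ln 2K)$ dyadic values satisfy $1<t\eta\le2C_0(K+2)$, and the others contribute $O(1)$ to $\sum_t\sqrt{q_t}$. These terms of (5) therefore total at most $CK$.

*Terms with $i>4\sigma$.* We have $V>a_{2\sigma}$ if $\sigma>0$, and $V>1/e$ if $\sigma=0$. In both cases (6) gives $1\le eW_i\lambda^{(i-1)/2}$. It also gives $N_m(f)\le eW_i$. Applying (4) with $t=m$, we obtain
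$$R(f)\le\frac{C_0}{m}(eW_i+K+U_m)\cdot eW_i\lambda^{(i-1)/2}.$$
The right side has expectation at most $CK\lambda^{(i-1)/2}/m$. Since $\sum_i\lambda^{(i-1)/2}\le2/\alpha\le4m$, this proves (5). ∎

### 4.2 Upper bound in Theorem 1

The relative deviation inequality [8] states that
$$\Pr\big[\exists f\in F:\ R(f)-N_t(f)/t>\varepsilon\sqrt{R(f)}\big]\le4\Pi(2t)e^{-t\varepsilon^2/4}.$$
Thus, with probability at least $1-e^{-u}$, all $f$ satisfy
$$tR(f)\le2N_t(f)+4h\ln(e+2et/h)+4\ln4+4u.$$
If $R(f)>h\nu$, then
$$e+2et/h\le\big(e+2e\,tR(f)/h\big)\big(1+1/(h\nu)\big).$$
Using $4\ln(e+2ey)\le y/2+C$ with $y=tR(f)/h$, we get (4) with $K=h\ln(e+1/(h\nu))$. Lemma 1 gives (1).

### 4.3 Upper bound in Theorem 2

Uniform convergence cannot remove the logarithm, so we must use the fact that $f$ is a minimizer. The next lemma combines Clarkson's idea of repeatedly adding violated constraints [9] with the vote of $k+1$ functions in [5].

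**Lemma 2** *Let $S$ be a finite sample, and let $H\subseteq F$ consist of functions with at most $B$ errors on $S$. There is a collection of at most $(B+1)^{hk}$ tuples $(g_0,\dots,g_k)\in H^{k+1}$ with the following property. For each $f\in H$ there is a tuple in which at most one $g_j$ errs on any sample that $f$ gets right.*

*Proof.* Assume $H\neq\emptyset$ and fix $g_0\in H$. For $j=1,\dots,k$, let $S_j$ consist of the samples on which one of $g_0,\dots,g_{j-1}$ errs. Choose $g_j\in H$ agreeing with $f$ on $S_j$, by a rule depending only on $S_j$ and the values of $f$ there. Such a function exists because $f\in H$.

Each step adds at most $B$ samples, on which $f$ has at most $(B+1)^h$ possible patterns. This gives the count. Once some $g_j$ errs on a sample, all later functions agree with $f$ there. ∎

We also use symmetrization as in [7]. Let $\mathcal D$ be a random family of at most $Q$ sets that is unchanged by each swap $z_n\leftrightarrow z_{s+n}$, $n\le s$. Hoeffding's inequality for independent random swaps shows that, with probability at least $1-Qe^{-\xi}$,
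$$N_{2s}(D)\le2N_s(D)+\sqrt{2\xi N_{2s}(D)}\quad\text{for all }D\in\mathcal D. \tag{7}$$

*Step 1: the families.* Fix $G$, $t\ge m$ and $u$, and put $\Lambda=32k$. For integers $\ell\ge0$ and $\rho\ge1$, set
$$s=2^\ell t,\qquad B=\rho\Lambda2^\ell,\qquad H=\{g\in G:\ N_n(g)\le\rho n/t\text{ for all }n\ge\Lambda s\}.$$
Apply Lemma 2 to $H$ and the first $\Lambda s$ samples, ignoring their order. To each tuple associate the set $D$ of all points on which at least two of its members err. These sets form a swap-invariant family $\mathcal D(\ell,\rho)$ of size at most $Q=(B+1)^{hk}$. Take
$$\xi=u+\ln Q+2\ln(B+1). \tag{8}$$
Since $\sum_{\ell,\rho}B^{-2}<1$, inequality (7) holds for all $\ell,\rho$ with probability at least $1-e^{-u}$. We work on this event.

*Step 2: comparison with a minimizer.* Let $f\in\mathcal M(G)$ minimize $L^{(i)}$. Put
$$r_\ell=2^{-\ell}N_{2^\ell t}(f),\qquad r=\sup_\ell r_\ell\le t,\qquad \rho=\lfloor2r\rfloor+1.$$
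Then $tR(f)\le r$, and $N_n(f)\le\rho n/t$ for all $n\ge t$. Hence $f\in H$ for every $\ell$. The set $D\in\mathcal D(\ell,\rho)$ that Lemma 2 provides for $f$ has three properties:

(a) Among the first $\Lambda s$ samples, $D$ contains only errors of $f$.

(b) $\inf_{g\in G}L^{(i)}(g)\le L^{(i)}(D)$.

(c) $\sum_{n>\Lambda s}a_n\mathbf 1[z_n\in D]\le3kB\,a_{\Lambda s}$.

Property (a) is the conclusion of Lemma 2.

For (b), any $k$ points outside $D$ are all classified correctly by one of the $k+1$ functions. So the complement of $D$ contains no hollow star, and its finite subsets are realizable. If $G$ is a section, its defining point lies outside $D$, so these subsets are realizable in $G$. Apply this to those of the first $n$ samples that lie outside $D$, and let $n\to\infty$.

For (c), each $g\in H$ satisfies
$$\sum_{n>\Lambda s}a_n\mathbf 1[z_n\in E_g]\le\sum_{j\ge1}a_{j\Lambda s}\,(j+1)B\le3B\,a_{\Lambda s}, \tag{9}$$
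because $\lambda^{\Lambda s}\le e^{-16}$. Now use $\mathbf 1_D\le\frac12\sum_{j=0}^k\mathbf 1_{E_{g_j}}$.

By (b), $L^{(i)}(f)\le L^{(i)}(D)$. Cancelling the terms that are common by (a), and using (c), gives
$$\sum_{n\le\Lambda s,\ n\ne i}a_n\mathbf 1[z_n\in E_f\setminus D]\le3kB\,a_{\Lambda s}.$$
Since $a_{\Lambda s}/a_{2s}\le e^{-15k2^\ell}$, it follows that
$$N_{2s}(f)\le N_{2s}(D)+1+3kB\,e^{-15k2^\ell}. \tag{10}$$

*Step 3: summation over scales.* Write $\xi_\ell$ for the value of (8) at this $\rho$. Combine (7), (10) and (a), and divide by $2^{\ell+1}$:
$$r_{\ell+1}\le r_\ell+\sqrt{r\,\xi_\ell\,2^{-\ell}}+2^{-\ell-1}+48k^2\rho\,e^{-15k2^\ell}. \tag{11}$$
We have $\xi_\ell\le(\ell+1)\xi_0$, and the last terms sum to at most $\rho/8$. Therefore $r\le r_0+C\sqrt{r\xi_0}+1+\rho/8$. As $\rho\le2r+1$, this yields
$$r\le C(r_0+\xi_0). \tag{12}$$
Here $\xi_0=u+(hk+2)\ln(32k\rho+1)$. Apply $\ln y\le y/A+\ln A$ with $A$ a sufficiently large constant multiple of $hk^2$, and absorb the resulting multiple of $r$ into the left side. We obtain
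$$tR(f)\le r\le C\big(N_t(f)+hk\ln(hk)+u\big).$$
This is (4), and Lemma 1 gives the upper bound in (2).

### 4.4 Upper bound in Theorem 3

For threshold units we replace Lemma 2 by a smaller family, built from support vectors and counted by the method of Clarkson and Shor [10]. Put $d'=d+1$, which equals $h$.

To a point $(x,y)$ associate the constraint $(2y-1)(\langle w,x\rangle+\theta)\ge1$ on $(w,\theta)\in\mathbb R^{d'}$. If $G$ is a section, always include the constraint of its defining point. A finite set $A$ is realizable in $G$ exactly when its constraints are feasible. In that case, let $v(A)$ be the solution of least norm, and let $D(A)$ be the set of all points whose constraints $v(A)$ violates. The corresponding function lies in $G$ and errs only within $D(A)$. By the Karush–Kuhn–Tucker conditions and Carathéodory's theorem for cones, $v(A)=v(A_0)$ for some $A_0\subseteq A$ with $|A_0|\le d'$.

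As $A$ ranges over the realizable subsets of a finite sample, at most
$$Q=\big(e(1+B/d')\big)^{d'} \tag{13}$$
distinct vectors $v(A)$ violate at most $B$ samples. To see this, keep each sample independently with probability $p=d'/(B+d')$. For any such vector, the kept set contains $A_0$ and no violator with probability at least $p^{d'}(1-p)^B\ge1/Q$. The vector is then the least-norm solution for the kept set, so these events are disjoint.

We repeat Steps 1–3 with $k$ replaced by 1, so that $\Lambda=32$. Now $\mathcal D(\ell,\rho)$ consists of the sets $D(A)$ for which $A$ lies among the first $32s$ samples and $N_{32s}(D(A))\le B$. This family is swap-invariant, and we use (13) in (8).

Given $f\in\mathcal M(G)$ and $j\ge0$, let $D_j=D(A)$, where $A$ consists of those of the first $2^jt$ samples that $f$ gets right. Among the first $2^jt$ samples, $D_j$ contains only errors of $f$. Redefine
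$$r_\ell=2^{-\ell}\max\Big\{N_{2^\ell t}(f),\ \sup_jN_{2^\ell t}(D_j)\Big\},$$
and define $r,\rho$ from these numbers as before. We still have $r_0=N_t(f)$ and $tR(f)\le r$. In addition, $N_n(D_j)\le\rho n/t$ for all $j$ and all $n\ge t$. Hence $D_j\in\mathcal D(\ell,\rho)$ whenever $j\le\ell+5$.

The set $D_{\ell+5}$ satisfies (a) and (b), and the computation (9) gives (c). Thus $2^{-\ell-1}N_{2s}(f)$ is at most the right side of (11). The same holds for $2^{-\ell-1}N_{2s}(D_j)$: use (7) if $j\le\ell$, and $N_{2s}(D_j)\le N_{2s}(f)$ if $j>\ell$. So (11) and (12) remain valid, with
$$\xi_0=u+d'\ln\big(e(1+32\rho/d')\big)+2\ln(32\rho+1).$$
For each $\delta>0$ this is at most $u+\delta r+C_\delta d'$, where $C_\delta$ depends only on $\delta$. A small absolute $\delta$ gives (4) with $K=d+1$, and Lemma 1 gives the upper bound in (3).

### 4.5 Lower bounds

**Lemma 3** *Let $P$ have finite support and give mass $\mu>0$ to a point $\zeta$, and put $T=\lceil2/\mu\rceil$. Suppose that, with probability at least $0.9$, some function of risk at most $\alpha/4$ is right on $z_1,\dots,z_T$. Then*
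$$\mathbb ER(\hat f)\ge\tfrac12\min\{R(f):f\text{ is right on }\zeta\}.$$

*Proof.* Choose such a function $g$ using only the first $T$ samples. The conditional expectation of $L(g)$ is at most $a_T/4$, so $L(g)\ge a_T$ has probability at most $1/4$. The point $\zeta$ is absent from the first $T$ samples with probability at most $e^{-2}$. Hence, with probability at least $0.9-1/4-e^{-2}>1/2$, every $f$ that errs on $\zeta$ has $L(f)\ge a_T>L(g)$. ∎

We also need a coupon-collector estimate. Suppose $n$ points each have mass $p\le1/2$, where
$$p\le\frac\mu6\ln\frac n{16j}. \tag{14}$$
The number of them absent from the first $T$ samples has mean at least $ne^{-2pT}\ge16j$. Its variance is at most its mean, since the absences are negatively correlated. By Chebyshev's inequality, at least $j$ are absent with probability at least $0.9$.

*Theorem 1.* Put $\omega=\ln\frac1{h\nu}\ge12$, $p=\nu\omega/12$ and $n=\lfloor1/(2p)\rfloor$. Take inputs $0,1,\dots,n+1$, all labelled 0. Give mass $\nu$ to input 0, mass $p$ to each of $1,\dots,n$, and the remainder to $n+1$. Let $F$ consist of the indicators of $\{0\}$ and of the $h$-element subsets of $\{1,\dots,n\}$.

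We have $n/(16h)\ge3e^\omega/(16\omega)\ge e^{\omega/2}$, so (14) holds with $\mu=\nu$ and $j=h$. The VC dimension is $h$, the least risk is $\nu$, and every function that is right on input 0 has risk $hp\le\alpha/4$. Lemma 3 gives $\mathbb ER(\hat f)\ge hp/2=h\nu\omega/24$.

*Theorem 2.* Since $\Gamma_\alpha(F)\ge1$, we need only consider hollow stars of size $n+2$ with $n\ge16e^6$. Put
$$p=\min\Big\{\frac\alpha4,\frac1{n+2}\Big\},\qquad \mu=\frac{6p}{\ln(n/16)}\le p.$$
Give mass $\mu$ to one point $\zeta$ of the star and mass $p$ to each of $n$ others. Give the remainder, which is at least $p$, to the last point.

Every function errs somewhere on the star, and each point is the only error of some function. So $\nu=\mu$, and every function that is right on $\zeta$ has risk at least $p$. Lemma 3 and (14) with $j=1$ give
$$\mathbb ER(\hat f)\ge\frac p2=\frac\nu{12}\ln\frac n{16}.$$
This proves the lower bound in (2). If $k=\infty$, let $n\to\infty$ with $\alpha$ fixed. Eventually $n^{-2}\le\nu\le n^{-1}$, which proves the last assertion.

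*Theorem 3, one unit.* We may assume $d\ge2$. Put $n=d^2$ and choose $x_0,\dots,x_n\in\mathbb R^d$, any $d$ of which are linearly independent. Let $\zeta$ be the origin with label 0 and mass $\mu$. Spread mass $\varepsilon=d\mu/60$ evenly over the points $(\pm x_j,1)$, $1\le j\le n$, and put the remainder on $(x_0,1)$. Take $\mu\le1/2$ so small that $\varepsilon\le\alpha/4$.

A unit that is right on $\zeta$ errs on a member of each antipodal pair, so its risk is at least $\varepsilon/2$. The constant function 1 has risk $\mu$. Hence $0<\nu\le\mu$.

Among the first $T$ samples, the expected number at the inputs $\pm x_j$, $j\ge1$, is at most $d/20$. The expected number of antipodal pairs is at most $1/1600$. So with probability at least $0.9$ there are fewer than $d$ such samples and no such pair. Their distinct inputs, together with $x_0$, are then linearly independent. Some unit is therefore 1 on all of them and 0 at the origin, and its risk is at most $\varepsilon$. Lemma 3 gives $\mathbb ER(\hat f)\ge\varepsilon/4\ge d\nu/240$.

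*Theorem 3, two hidden units.* In such a network, either the region labelled 1 or the region labelled 0 is an intersection of at most two half-planes. The class has finite VC dimension, and we show that $k=\infty$.

For odd $n\ge5$, give label 0 to the vertices of a regular $n$-gon on the unit circle, and label 1 to the midpoints of its longest diagonals. A region containing all the vertices and no midpoint cannot be convex. Realizing this set would therefore require two half-planes that cover the vertices and contain no midpoint. One of them would contain $(n+1)/2$ consecutive vertices, hence a longest diagonal and its midpoint. So the set is unrealizable.

If any vertex is deleted, the others split into two runs of $(n-1)/2$ consecutive vertices. Each run lies in a half-plane at distance $\sin(3\pi/2n)$ from the origin, whereas the midpoints have norm $\sin(\pi/2n)$. The remaining set is thus realizable. Every minimal unrealizable subset must then contain all $n$ vertices, so $k\ge n$. Theorem 2 completes the proof. ∎

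## 5 Concluding remarks and future works

For i.i.d. samples and a VC class, even the fastest exponential forgetting has an expected risk that vanishes with the noise. The expected risk is at most a constant multiple of $\nu$ for all distributions exactly when the hollow star number is finite.

Finite VC dimension cannot be dropped from Theorem 2. Take an input $x_0$, infinitely many disjoint pairs of inputs, and one spare input. Allow every function except those that vanish on $x_0$ and on both members of some pair. Then $k=3$. With all labels 0, put mass $\mu$ on $x_0$, spread mass $\alpha/4$ over so many pairs that a complete pair is unlikely among $T$ samples, and put the remainder on the spare input. Lemma 3 gives $\mathbb ER(\hat f)\ge\alpha/16$, while $\nu\le\mu$ is arbitrarily small.

We have determined the order of the price for a threshold unit, but we have not closed the gap between $\ln k$ and $hk\ln(hk)$ in (2). Our bounds are also in expectation and for a fixed distribution. Their extension to a drifting environment, and to forgetting curves that are not exponential, remains to be studied.
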